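# Lazy Online Convex Optimization on a Fixed Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

Lazy algorithms for online convex optimization (OCO) decide when to switch by looking at the losses. We ask whether they need to. Suppose the decision may be revised only once every $B$ rounds. If the adversary knows which rounds these are, the minimax regret is $\Theta(\sqrt{BT})$. We show that hiding the phase of the schedule, a single uniform number in $\{0,\dots,B-1\}$, allows regret $O(\sqrt T)+\widetilde O(\sqrt d\,B)$ for Lipschitz convex losses in $d$ dimensions. Up to logarithms, this matches the bound of Agarwal, Kale, Singh and Thakurta (2023) for learners that time their $T/B$ switches freely.

We also show that the rigid schedule necessarily costs a squared logarithm. For prediction with $n$ experts and $T\ge B\log_2 n$, we determine the minimax regret up to constants:
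$$\Theta\Big(\sqrt{T\log n}+B\log n\cdot\log^2\Big(e+\frac{T}{B\log n}\Big)\Big).$$

## 1 Introduction

In OCO, a learner picks points $x_1,\dots,x_T$ from a convex set $\mathcal K\subset\mathbb R^d$ and sees a convex loss $l_t$ after picking $x_t$. Its regret is the expected amount by which its total loss exceeds that of the best fixed point. Throughout, the losses are fixed before play begins.

**Lazy OCO.** A lazy learner changes its decision about $T/B$ times. The simplest such learner updates every $B$ rounds and has regret $O(\sqrt{BT})$ (Merhav et al., 2002). This is optimal against adaptive adversaries (Chen et al., 2020).

Against oblivious adversaries, randomized switching does much better. This is known for experts (Kalai and Vempala, 2005; Geulen et al., 2010; Altschuler and Talwar, 2021) and for OCO (Anava et al., 2015; Sherman and Koren, 2021). Agarwal et al. (2023) obtain $O(\sqrt T+\sqrt d\,B\log T)$ by applying rejection sampling to regularized Gibbs measures.

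**Switching on a clock.** The algorithm of Agarwal et al., like that of Asi et al. (2023), has two ways to switch. One is a rejection test that depends on the losses and keeps the regret small. The other is an independent coin, added so that the switching times reveal little about the losses.

This suggests a question. Can the switching times be independent of the losses altogether, and how regular can they be? The question also arises when a model is redeployed, or a portfolio rebalanced, at a fixed cadence.

A short argument shows that the independent coin suffices on its own (Proposition 3.3). Our main results concern an exactly periodic schedule whose only randomness is its phase. We show that such a schedule is almost as good, and that it loses a squared logarithm. Table 1 summarizes the bounds.

| Switching times | Lipschitz convex losses | $n$ experts |
|---|---|---|
| Chosen by the learner (prior work) | $O(\sqrt T+\sqrt dB\log T)$ | $O(\sqrt{T\log n}+B\log n)$ |
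| Periodic, known phase (standard) | $\Theta(\sqrt{BT})$ | $\Theta(\sqrt{BT\log n})$ |
| Independent coin flips (this paper) | $O(\sqrt T+\sqrt dB\log T)$ | $\Theta(\sqrt{T\log n}+B\log n)$ |
| **Periodic, hidden phase: upper bound** | $O(\sqrt T+\sqrt dB\log^2\!J\,\log T)$ | $O(\sqrt{T\log n}+B\log n\log^2\!J)$ |
| **Periodic, hidden phase: lower bound** | $\Omega(\sqrt T+\sqrt dB\log^2\!J)$ | $\Omega(\sqrt{T\log n}+B\log n\log^2\!J)$ |

*Table 1. Regret with about $T/B$ switches. For OCO, the Lipschitz constant and diameter are one, $T\ge Bd$ and $J=e+T/(Bd)$. For experts, $T\ge B\log_2n$ and $J=e+T/(B\log n)$. For a hidden phase, we know of no earlier upper bound better than the second row.*

For general convex losses, a factor of $\log T$ separates our two bounds. The same factor is present in the first row. We make no claims about running time or privacy.

**Techniques.** After averaging over the phase, each proposed point is charged the mean of the next $B$ losses. This is a problem with delayed feedback, for which $\sqrt{BT}$ is the general rate (Weinberger and Ordentlich, 2002). We exploit the overlap between consecutive charges by adding a variance penalty to the Gibbs free energy. The penalty has two properties:

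- It makes the free energy essentially convex in the unseen losses, so the adversary gains almost nothing by randomizing them.
- When the window slides, its main term changes by a multiple of the loss being charged, so the change can be paid for by tilting the Gibbs measure.

The algorithm follows the relaxation method of Rakhlin et al. (2012). Quadratic corrections to exponential weights are familiar from second-order regret bounds (Cesa-Bianchi et al., 2007). Our key estimate is a discrete relative of the inequality of Brezis and Gallouet (1980).

## 2 Preliminaries

**Notation.** Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. We set $l_t=0$ for $t\notin[T]$ and write $L_t=\sum_{s\le t}l_s$. All hidden constants are absolute.

**Problem Setting.** The domain $\mathcal K$ is compact and convex. The losses come from a convex class $\mathcal L\ni0$ of continuous convex functions, each satisfying $\max l-\min l\le R$. The learner observes all of $l_t$ after round $t$, and its regret is
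$$\mathcal R_T=\mathbb E\sum_{t=1}^Tl_t(x_t)-\min_{x\in\mathcal K}L_T(x).$$
We consider two instances.

- *Lipschitz losses.* The domain is full-dimensional, contains $0$ and has diameter $D$. The class consists of all $G$-Lipschitz convex functions, and $R=GD$.
- *Experts.* The domain is the simplex on $n\ge2$ vertices. The class consists of the linear functions with coefficients in $[0,1]$, and $R=1$.

A *clock* is a random set of rounds, called ticks, drawn independently of the losses. For $t\ge2$, the learner must play $x_t=x_{t-1}$ unless $t$ is a tick. Fix integers $T\ge2$ and $1\le B\le T$.

- Under the *Bernoulli clock*, each round is a tick independently with probability $1/B$.
- Under the *periodic clock*, the ticks are the rounds $t\equiv\varphi\pmod B$, where the phase $\varphi$ is uniform.

## 3 Preliminary results for Gibbs measures

Given a prior $\pi_0$ on $\mathcal K$ and $\beta>0$, define the free energy and the Gibbs measures by
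$$F(L)=-\frac1\beta\log\mathbb E_{\pi_0}e^{-\beta L},\qquad d\bar\mu_t\propto e^{-\beta L_{t-1}}\,d\pi_0 .$$

**Definition 3.1.** Let $0<v\le\rho$ and $\delta\geq0$. The Gibbs measures are *$(v,\rho,\delta)$-concentrated* if, for every loss sequence, every $t$, every $l\in\mathcal L$ and every real $\theta$,
$$\mathbb E_{\bar\mu_t}e^{\theta(l-\mathbb E_{\bar\mu_t}l)}\le e^{\theta^2v^2/2}\qquad\text{and}\qquad\bar\mu_t\big(|l-\mathbb E_{\bar\mu_t}l|>\rho\big)\le\delta .$$

The next lemma is standard. Its first part describes the measures used by Gopi et al. (2022) and Agarwal et al. (2023).

**Lemma 3.2.**

1. *For Lipschitz losses, let $\pi_0$ have density proportional to $e^{-\beta\lambda\|x\|^2/2}$ on $\mathcal K$. Then Definition 3.1 holds with $v=G/\sqrt{\beta\lambda}$, $\rho=v\sqrt{12\log T}$ and $\delta=T^{-5}$. Moreover,*
$$F(L_T)\le\min L_T+\frac{\lambda D^2}2+\frac{d\log T}\beta+GD .$$
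2. *For experts, let $\pi_0$ be uniform on the vertices. Then Definition 3.1 holds with $v=\rho=1$ and $\delta=0$. Moreover, $F(L_T)\le\min L_T+(\log n)/\beta$.*

Under the Bernoulli clock, the learner can track $\bar\mu_t$ by overcorrecting at each tick.

**Proposition 3.3 (Bernoulli clock).** *Suppose the Gibbs measures are $(v,\rho,\delta)$-concentrated and $\beta\rho B\le1/2$. Draw $x_1\sim\bar\mu_1$. At a tick $t\ge2$, draw $x_t$ from the distribution proportional to $\big(\bar\mu_t-(1-1/B)\bar\mu_{t-1}\big)_+$. Then*
$$\mathbb E\sum_tl_t(x_t)\le F(L_T)+\beta v^2T/2+R\delta T^2 .$$

This argument does not extend to the periodic clock. There the learner's marginal law is a moving average of $B$ proposals. Inverting a moving average requires unboundedly large corrections when the losses oscillate with period $B$.

We will instead keep track of the energy of such oscillations. Fix $J\ge e$, and let $r=1-1/J$ and $\kappa=2+4B/J$. For $w=(w_0,\dots,w_{B-1})\in\mathbb R^B$, define
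$$m(w)=\sum_{j=0}^{B-1}\Big(1-\frac jB\Big)w_j,\qquad \phi_k(w)=\sum_{j=0}^{B-1}\big(e^{2\pi ijk/B}-1\big)w_j,$$
$$q(w)=\log J\sum_{k\ge1}\frac{r^k}k|\phi_k(w)|^2+\kappa\|w\|^2 .$$
Thus $q$ is a positive definite quadratic form.

**Lemma 3.4 (Window energy).**

*(a) For every $w$, we have $m(w)^2\le q(w)\le9B\log^2\!J\,\|w\|^2$.*

*(b) There is a vector $h\in\mathbb R^B$ with $\|h\|_1\le8B\log^2J$ such that, for all reals $w_{-1},\dots,w_{B-1}$,*
$$q(w_0,\dots,w_{B-1})-q(w_{-1},\dots,w_{B-2})\ \ge\ \langle h,w\rangle\cdot\frac1B\sum_{j=0}^{B-1}w_j\ -\ \kappa w_{-1}^2 .$$

All three statements are proved in Appendix B.

## 4 Algorithm and main result

The algorithm computes a deterministic proposal $z_t$ in every round and adopts it when the clock ticks. Write
$$\bar l_t=\frac1B\sum_{j=0}^{B-1}l_{t+j},\qquad W_t=(l_t,\dots,l_{t+B-1}).$$
We call $W_t$ the *window* and view it as a map from $\mathcal K$ to $\mathbb R^B$. Each proposal is adopted with probability $1/B$ and then held for $B$ rounds. Therefore
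$$\mathbb E\sum_{t=1}^Tl_t(x_t)=\sum_{s=2-B}^{T}\bar l_s(z_s).\tag{1}$$

Our potential is the following minimum over distributions $\pi$ on $\mathcal K$:
$$V_t=\min_\pi\Big\{\mathbb E_\pi\sum_{s\le t}\bar l_s+\frac1\beta\mathrm{KL}(\pi\|\pi_0)+\beta\,\mathbb E_\pi\, q\big(W_t-\mathbb E_\pi W_t\big)\Big\}.\tag{2}$$
It depends on the observed losses $l_{<t}$ and on the unseen window. We write $V_t(W)$ to display the second dependence. A window is *admissible* if its entries lie in $\mathcal L$ and vanish at indices outside $[T]$. The admissible windows form a convex set.

> **Algorithm 1: Periodic Multiplicative Weights**
>
> **Inputs:** prior $\pi_0$, parameters $\beta$ and $J$, period $B$, phase $\varphi$.
>
> For $t=2-B,\dots,T+1$:
>
> 1. Choose $z_t\in\mathcal K$ to minimize
> $$\sup_{W\text{ admissible}}\Big\{\sum_{s=2-B}^{t}\bar l_s(z_s)-V_t(W)\Big\},$$
> where the $\bar l_s$ are formed from the observed losses followed by $W$.
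> 2. If $t\equiv\varphi\pmod B$, replace the held point by $z_t$.
> 3. If $t\in[T]$, play the held point and observe $l_t$.

In the next three statements, assume that the Gibbs measures are $(v,\rho,\delta)$-concentrated and that
$$\beta\rho B\log^2J\le\frac1{30}.\tag{3}$$
The proofs are in Appendix C.

**Lemma 4.1 (Convexity).** *Fix $l_{<t}$. For every finitely supported random admissible window $W$,*
$$V_t(\mathbb EW)\le\mathbb EV_t(W)+4\sqrt{B\delta}/\beta .$$

**Lemma 4.2 (Growth).** *For every loss sequence,*
$$V_t-V_{t-1}\ge\min_{x\in\mathcal K}\bar l_t(x)-6\beta\kappa v^2-R(B\delta)^{1/4}.$$

**Theorem 4.3 (Loss of Algorithm 1).** *Under the periodic clock,*
$$\mathbb E\sum_{t=1}^Tl_t(x_t)\le F(L_T)+2T\Big(6\beta\kappa v^2+R(B\delta)^{1/4}+\frac{4\sqrt{B\delta}}\beta\Big).$$

### 4.1 Bounds for Lipschitz losses and experts

**Theorem 4.4 (Upper bounds).** *Under the periodic clock, Algorithm 1 with suitable parameters has the following regret.*

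1. *For Lipschitz losses, with $J=e+T/(Bd)$,*
$$\mathcal R_T=O\big(GD\,(\sqrt T+\sqrt d\,B\log^2\!J\,\log T)\big).$$
2. *For experts, with $J=e+T/(B\log n)$,*
$$\mathcal R_T=O\big(\sqrt{T\log n}+B\log n\,\log^2J\big).$$

*Under the Bernoulli clock, the learner of Proposition 3.3 achieves the same bounds without the factor $\log^2J$.*

*Proof.* Let $A=B\log^2J$. For Lipschitz losses, use Lemma 3.2 with
$$\lambda=\frac GD\big(\sqrt T+\sqrt d\,A\log T\big),\qquad\beta=\frac\lambda{10800\,G^2A^2\log T}.$$
Then (3) holds with equality. We also have $\beta v^2=G^2/\lambda$, $\kappa T\le2T+4B^2d$ and $B\delta\le T^{-4}$. Theorem 4.3 gives
$$\mathcal R_T\le\frac{\lambda D^2}2+\frac{d\log T+8/T}\beta+\frac{12G^2(2T+4B^2d)}\lambda+3GD,$$
and each term is $O(\lambda D^2)$.

For experts, take $\beta=\min\{\sqrt{(\log n)/T},\,1/(30A)\}$. Then
$$\mathcal R_T\le\frac{\log n}\beta+12\beta\,(2T+4B^2\log n),$$
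which has the stated order.

For the Bernoulli clock, use the same parameters with $A=B$ in Proposition 3.3. ∎

In particular, regret $O(GD\sqrt T)$ is attainable with any period $B\le\sqrt{T/d}/\log^3T$. When $B$ is a power of two, the whole run uses only $\log_2B$ random bits.

This number of bits is optimal up to an additive constant. On $[-1,1]$ with 1-Lipschitz linear losses, a deterministic learner with fewer than $k\le T$ switches has worst-case regret at least $T/\sqrt{2k}$ (Chen et al., 2020). Given a learner with $b$ random bits and $O(T/B)$ expected switches, average its decisions over all seeds. The result is a deterministic learner with the same regret and $O(2^bT/B)$ switches. Regret $O(\sqrt T)$ therefore forces $2^b=\Omega(B)$.

### 4.2 Lower bounds

The squared logarithm is already present in one dimension. The following lemma is proved in Appendix D.

**Lemma 4.5.** *For all integers $N\ge B$, there is a random sequence $g_1,\dots,g_N\in[-1,1]$ such that every learner playing $u_t\in[-1,1]$ under the periodic clock satisfies*
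$$\mathbb E\Big|\sum_tg_t\Big|-\mathbb E\sum_tg_tu_t=\Omega\big(\sqrt N+B\log^2(eN/B)\big).$$
*Under the Bernoulli clock, the same statement holds with $\Omega(\sqrt N+B)$.*

**Theorem 4.6 (Lower bounds).** *Under the periodic clock, every learner has the following worst-case regret, with $J$ as in Theorem 4.4.*

1. *For Lipschitz losses on the Euclidean ball and $T\ge Bd$,*
$$\mathcal R_T=\Omega\big(GD\,(\sqrt T+\sqrt d\,B\log^2J)\big).$$
2. *For experts and $T\ge B\log_2n$,*
$$\mathcal R_T=\Omega\big(\sqrt{T\log n}+B\log n\,\log^2J\big).$$

*Under the Bernoulli clock, the same bounds hold without the factor $\log^2J$.*

*Proof.* Take $k$ consecutive segments of length $N=\lfloor T/k\rfloor$, each carrying an independent copy of the sequence in Lemma 4.5. Any remaining rounds have zero loss. The clock has the same law in each segment, and the earlier segments serve only as independent randomness for the learner. So the lemma applies to every segment.

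For Lipschitz losses, let $k=d$ and $a=D/(2\sqrt d)$. In segment $i$, use
$$l_t(x)=\tfrac G2\big((|x^{(i)}|-a)_+-g_tx^{(i)}\big).$$
Let $u_t$ be $x_t^{(i)}/a$ clipped to $[-1,1]$. Then $l_t(x_t)\ge-\frac{Ga}2g_tu_t$. Some point of $\{\pm a\}^d\subset\mathcal K$ has loss $-\frac{Ga}2|\sum_tg_t|$ in every segment. Summing the lemma over the segments gives the first bound.

For experts, let $k=\lfloor\log_2n\rfloor$. Label the experts by $\sigma\in\{\pm1\}^k$, using every label at least once. In segment $i$, give expert $\sigma$ the loss $(1-g_t\sigma_i)/2$. Let $u_t$ be the mean of $\sigma_i$ under $x_t$, and sum the lemma as before. ∎

## References

- N. Agarwal, S. Kale, K. Singh and A. Thakurta. Improved differentially private and lazy online convex optimization. arXiv:2312.11534, 2023.
- J. Altschuler and K. Talwar. Online learning over a finite action set with limited switching. *Math. Oper. Res.*, 2021.
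- O. Anava, E. Hazan and S. Mannor. Online learning for adversaries with memory: price of past mistakes. *NeurIPS*, 2015.
- H. Asi, V. Feldman, T. Koren and K. Talwar. Private online prediction from experts: separations and faster rates. *COLT*, 2023.
- D. Bakry and M. Émery. Diffusions hypercontractives. *Séminaire de Probabilités XIX*, 1985.
- H. Brezis and T. Gallouet. Nonlinear Schrödinger evolution equations. *Nonlinear Anal.*, 1980.
- N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Mach. Learn.*, 2007.
- L. Chen, Q. Yu, H. Lawrence and A. Karbasi. Minimax regret of switching-constrained online convex optimization: no phase transition. *NeurIPS*, 2020.
- K. Fan. Minimax theorems. *Proc. Natl. Acad. Sci.*, 1953.
- S. Geulen, B. Vöcking and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*, 2010.
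- S. Gopi, Y. T. Lee and D. Liu. Private convex optimization via exponential mechanism. *COLT*, 2022.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 2005.
- M. Ledoux. Concentration of measure and logarithmic Sobolev inequalities. *Séminaire de Probabilités XXXIII*, 1999.
- N. Merhav, E. Ordentlich, G. Seroussi and M. Weinberger. On sequential strategies for loss functions with memory. *IEEE Trans. Inf. Theory*, 2002.
- A. Rakhlin, O. Shamir and K. Sridharan. Relax and randomize: from value to algorithms. *NeurIPS*, 2012.
- U. Sherman and T. Koren. Lazy OCO: online convex optimization on a switching budget. *COLT*, 2021. Corrected version: arXiv:2102.03803.
- M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Trans. Inf. Theory*, 2002.

## A Useful results

**Lemma A.1 (Gibbs variational principle).** For bounded measurable $f$,
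$$F(f)=\min_\pi\{\mathbb E_\pi f+\beta^{-1}\mathrm{KL}(\pi\|\pi_0)\},$$
and the minimizer is $d\pi\propto e^{-\beta f}d\pi_0$.

**Lemma A.2 (Bakry and Émery, 1985; Ledoux, 1999).** Let $\mu$ have density proportional to $e^{-U}$ on a convex body, where $U$ is $\alpha$-strongly convex. If $f$ is $G$-Lipschitz, then $\mathbb E_\mu e^{\theta(f-\mathbb E_\mu f)}\le e^{\theta^2G^2/(2\alpha)}$ for all real $\theta$.

**Lemma A.3 (Sub-Gaussian moments).** Suppose $\mathbb Ee^{\theta Y}\le e^{\theta^2v^2/2}$ for all real $\theta$. Then $\Pr(|Y|>a)\le2e^{-a^2/(2v^2)}$, $\mathbb EY^2\le v^2$ and $\mathbb EY^4\le16v^4$.

**Lemma A.4 (Fan, 1953).** Let $\mathcal K$ be compact and convex, and let $\mathcal Y$ be convex. Suppose $f:\mathcal K\times\mathcal Y\to\mathbb R$ is convex and continuous in its first argument and concave in its second. Then $\min_z\sup_yf=\sup_y\min_zf$.

## B Proofs of the preliminary results

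**Proof of Lemma 3.2.** For Lipschitz losses, concentration follows from Lemmas A.2 and A.3, since $2T^{-6}\le T^{-5}$.

Let $x^*$ minimize $L_T$, and let $\mathcal K'=(1-1/T)x^*+\mathcal K/T$. On $\mathcal K'$ we have $L_T\le L_T(x^*)+GD$. Also $\pi_0(\mathcal K')\ge T^{-d}e^{-\beta\lambda D^2/2}$. Restricting the expectation in $F(L_T)$ to $\mathcal K'$ gives the bound.

For experts, use Hoeffding's lemma and restrict the expectation to the best vertex. ∎

**Proof of Proposition 3.3.** Let $p=1/B$. Outside a set of $\bar\mu_t$-measure at most $\delta$,
$$\frac{d\bar\mu_{t+1}}{d\bar\mu_t}\ge e^{-\beta\rho-\beta^2v^2/2}\ge1-2\beta\rho\ge1-p .$$
Hence $\bar\mu_{t+1}-(1-p)\bar\mu_t=(p+\delta')\nu-\eta$, where $\nu$ is the distribution sampled at a tick and $\eta$ is a nonnegative measure of mass $\delta'\le\delta$. It follows that $(1-p)\bar\mu_t+p\nu$ is within total variation distance $\delta$ of $\bar\mu_{t+1}$.

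By induction, the law of $x_t$ is within $t\delta$ of $\bar\mu_t$. Definition 3.1 also gives
$$\mathbb E_{\bar\mu_t}l_t\le F(L_t)-F(L_{t-1})+\beta v^2/2 .$$
Summing over $t$ completes the proof. ∎

**Proof of Lemma 3.4.** Write $a_k=r^k/k$ and $\theta_j=2\pi j/B$. Note that $\sum_ka_k=\log J$.

*Upper bound in (a).* This follows from $|\phi_k(w)|^2\le4B\|w\|^2$ and $\kappa\le4B$.

*Lower bound in (a).* Let $b_k=(1-r)r^{k-1}$ and $\gamma_k=-b_k/2-ia_k/\pi$. Since $J\ge e$,
$$\sum_k\frac{|\gamma_k|^2}{a_k}=\frac1{4r}+\frac{\log J}{\pi^2}\le\frac{\log J}2 .$$
Using $\sum_kb_k=1$, we can write
$$m(w)=\sum_k\mathrm{Re}\big(\gamma_k\phi_k(w)\big)+\langle\epsilon,w\rangle,$$
where
$$\epsilon_j=\frac12\sum_kb_k\cos k\theta_j+\frac1\pi\Big(\frac{\pi-\theta_j}2-\sum_ka_k\sin k\theta_j\Big).$$
We have $\epsilon_0=1$. For $\theta=\theta_j\in(0,2\pi)$, summing the series gives
$$\epsilon_j=\frac12\,\mathrm{Re}\frac{(1-r)e^{i\theta}}{1-re^{i\theta}}+\frac1\pi\int_r^1\mathrm{Im}\frac{e^{i\theta}}{1-se^{i\theta}}\,ds .$$

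The integrand has constant sign on $[0,1]$, and its integral over $[0,1]$ is $(\pi-\theta)/2$. Each of the two terms is therefore at most $1/2$ in absolute value. In addition,
$$|1-se^{i\theta}|\ge\sin(\theta/2)\ge\frac{2\min(j,B-j)}B .$$
Together these give
$$|\epsilon_j|\le\min\Big\{1,\frac B{2J\min(j,B-j)}\Big\}.$$
Comparing the sum of squares with an integral, we obtain $\|\epsilon\|^2\le1+2B/J=\kappa/2$. By Cauchy–Schwarz,
$$m(w)^2\le2\cdot\frac{\log J}2\sum_ka_k|\phi_k(w)|^2+2\|\epsilon\|^2\|w\|^2\le q(w).$$

*Part (b).* Let $w^-=(w_{-1},\dots,w_{B-2})$ and $\Sigma=\sum_{j=0}^{B-1}w_j$. Fix $k$, and put $\omega=e^{2\pi ik/B}$ and $\hat w=\sum_{j=0}^{B-1}\omega^jw_j$. Because $\omega^0=\omega^B=1$,
$$\phi_k(w)=\hat w-\Sigma,\qquad\phi_k(w^-)=\omega\hat w-\Sigma .$$
It follows that
$$|\phi_k(w)|^2-|\phi_k(w^-)|^2=2\Sigma\sum_{j=0}^{B-1}\big(\cos k\theta_{j+1}-\cos k\theta_j\big)w_j .$$
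Define
$$\Gamma(\theta)=\sum_ka_k\cos k\theta=-\log|1-re^{i\theta}|,\qquad h_j=2B\log J\,\big(\Gamma(\theta_{j+1})-\Gamma(\theta_j)\big).$$
Then
$$q(w)-q(w^-)=\langle h,w\rangle\,\Sigma/B+\kappa\,(w_{B-1}^2-w_{-1}^2).$$
The function $\Gamma$ is monotone on $[0,\pi]$ and on $[\pi,2\pi]$. Its total variation is therefore $2\log\frac{1+r}{1-r}\le4\log J$, which gives the bound on $\|h\|_1$. ∎

## C Analysis of Algorithm 1

Fix $t$, and write $\mu=\bar\mu_t$ and $W=W_t$. Define
$$\|w\|_q=\sqrt{q(w)},\qquad\psi(w)=e^{-\beta m(w)-\beta^2q(w)},\qquad Z(W,c)=\mathbb E_\mu\psi(W-c).$$
Counting coefficients gives $\sum_{s\le t}\bar l_s=L_{t-1}+m(W)$. Also, $\mathbb E_\pi q(W-c)$ is uniquely minimized over $c\in\mathbb R^B$ at $c=\mathbb E_\pi W$. Lemma A.1 therefore gives
$$V_t(W)=F(L_{t-1})+\min_{c\in\mathbb R^B}\Big\{m(c)-\frac1\beta\log Z(W,c)\Big\}.\tag{4}$$

The minimum is attained because $W$ is bounded and $q$ is positive definite. If $c$ attains it, then $d\pi\propto\psi(W-c)\,d\mu$ attains (2), and $c=\mathbb E_\pi W$. We first show that this $\pi$ stays close to the Gibbs measure.

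**Lemma C.1.** *The density $f=d\pi/d\mu$ satisfies $\mathbb E_\mu f^2\le2$. Consequently, every $l\in\mathcal L$ satisfies $|\mathbb E_\pi l-\mathbb E_\mu l|\le v$ and $\mathrm{Var}_\pi(l)\le6v^2$.*

*Proof.* Let $c_0=\mathbb E_\mu W$. Then $f$ is proportional to $e^{-\beta m(W-c_0)-\beta^2q(W-c)}$, and $c$ maximizes the normalizing constant of this expression.

Compare $c$ with $c_0$ and apply Jensen's inequality. By Lemma 3.4(a) and (3), the normalizing constant is at least
$$e^{-\beta^2\mathbb E_\mu q(W-c_0)}\ge e^{-1/100}.$$
Next, $m(W-c_0)$ is the average over $j$ of $(B-j)(l_{t+j}-\mathbb E_\mu l_{t+j})$. Convexity of the exponential and Definition 3.1 give
$$\mathbb E_\mu f^2\le e^{1/50}\,\mathbb E_\mu e^{-2\beta m(W-c_0)}\le e^{1/50}e^{2\beta^2B^2v^2}\le2 .$$

By Cauchy–Schwarz and Lemma A.3, we then have $|\mathrm{Cov}_\mu(f,l)|\le v$ and $\mathbb E_\mu[f\,(l-\mathbb E_\mu l)^2]\le4\sqrt2\,v^2$. These are the remaining two claims. ∎

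**Proof of Lemma 4.1.** Let $E=\{w:\beta\|w\|_q\le1/5\}$. By Lemma 3.4(a), at a point of $E$ the derivative of $\log\psi$ in a direction $y$ is at most $\frac75\beta\|y\|_q$ in absolute value. The second derivative of $\log\psi$ is $-2\beta^2\|y\|_q^2$. Since $(7/5)^2<2$, the function $\psi$ is concave on $E$.

Lemma 3.4(a) also gives $0<\psi\le e^{1/4}$ everywhere. Let $\tilde\psi$ be the infimum of the tangent planes of $\psi$ at points of $E$. This function is concave, equals $\psi$ on $E$, and is $2\beta$-Lipschitz for $\|\cdot\|_q$. As $\psi(0)=1$,
$$|\psi(w)-\tilde\psi(w)|\le(1+2\beta\|w\|_q)\,\mathbb 1_{w\notin E}.$$

Call a pair $(W,c)$ *centered* if $W$ is admissible and $\|c-\mathbb E_\mu W\|_\infty\le v$. For such a pair, $\|W-c\|_\infty\le2\rho$ outside a set of $\mu$-measure $B\delta$. Wherever this bound holds, $W-c\in E$ by (3). Condition (3) also gives $\beta^2\mathbb E_\mu q(W-c)\le1/50$. Cauchy–Schwarz and Jensen's inequality now yield, respectively,
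$$\big|Z(W,c)-\mathbb E_\mu\tilde\psi(W-c)\big|\le\tfrac32\sqrt{B\delta},\qquad Z(W,c)\ge\tfrac34 .$$

Now let $W$ be random, and let $c$ be its minimizer in (4). The pair $(W,c)$ is centered by Lemma C.1, and hence so is $(\mathbb EW,\mathbb Ec)$. By concavity of $\tilde\psi$,
$$\mathbb EZ(W,c)\le Z(\mathbb EW,\mathbb Ec)+3\sqrt{B\delta}\le Z(\mathbb EW,\mathbb Ec)\big(1+4\sqrt{B\delta}\big).$$
Thus $\mathbb E\log Z(W,c)\le\log Z(\mathbb EW,\mathbb Ec)+4\sqrt{B\delta}$. Using $\mathbb Ec$ as a candidate in (4) for the window $\mathbb EW$ proves the lemma. ∎

**Proof of Lemma 4.2.** Use the minimizer $\pi$ for $V_t$ as a candidate for $V_{t-1}$. Let $u=\beta\langle h,W-\mathbb E_\pi W\rangle$, so that $\mathbb E_\pi u=0$. Apply Lemma 3.4(b) pointwise to $w_j=l_{t+j}-\mathbb E_\pi l_{t+j}$. Together with Lemma C.1, this gives
$$\begin{aligned}V_t-V_{t-1}&\ge\mathbb E_\pi\bar l_t+\mathbb E_\pi\big[u\,(\bar l_t-\mathbb E_\pi\bar l_t)\big]-\beta\kappa\,\mathrm{Var}_\pi(l_{t-1})\\&\ge\min\bar l_t+\mathbb E_\pi\big[(1+u)(\bar l_t-\min\bar l_t)\big]-6\beta\kappa v^2 .\end{aligned}$$

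It remains to bound the middle term. On the set where $\|W-\mathbb E_\mu W\|_\infty\le\rho$, we have $|u|\le2\beta\rho\|h\|_1\le1$, so the integrand is nonnegative.

The complement has $\mu$-measure at most $B\delta$, and hence $\pi$-measure at most $\sqrt{2B\delta}$. There the integrand is at least $-R|u|$. Moreover,
$$\|u\|_{L^2(\pi)}\le\sqrt6\,\beta v\|h\|_1\le\tfrac23 .$$
By Cauchy–Schwarz, the middle term is at least $-\frac23R(2B\delta)^{1/4}\ge-R(B\delta)^{1/4}$. ∎

**Proof of Theorem 4.3.** Let $\Delta_t$ be the minimum value in step 1 of the algorithm. At time $1-B$ the only admissible window is zero and $V_{1-B}=0$, so we set $\Delta_{1-B}=0$. Write
$$\varepsilon_1=4\sqrt{B\delta}/\beta,\qquad\varepsilon_2=6\beta\kappa v^2+R(B\delta)^{1/4}.$$

Apply Lemma A.4 with $\mathcal Y$ the set of finitely supported distributions on admissible windows. Each $\bar l_s$ is affine in the window, so Lemmas 4.1 and 4.2 give, in turn,
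$$\begin{aligned}\Delta_t&=\sup_{\mathbb P\in\mathcal Y}\ \min_z\ \mathbb E_{W\sim\mathbb P}\Big[\sum_{s<t}\bar l_s(z_s)+\bar l_t(z)-V_t\Big]\\&\le\sup_W\Big[\sum_{s<t}\bar l_s(z_s)+\min_z\bar l_t(z)-V_t\Big]+\varepsilon_1\\&\le\sup_W\Big[\sum_{s\le t-1}\bar l_s(z_s)-V_{t-1}\Big]+\varepsilon_1+\varepsilon_2\\&\le\Delta_{t-1}+\varepsilon_1+\varepsilon_2 .\end{aligned}$$
The last step holds because $l_{t-1}$, followed by the first $B-1$ entries of $W$, is an admissible window at time $t-1$.

At time $T+1$ the window is again zero. By (1),
$$\Delta_{T+1}=\mathbb E\sum_tl_t(x_t)-F(L_T).$$
There are $T+B\le2T$ steps in total, which proves the theorem. ∎

## D Lower bound analysis

This appendix proves Lemma 4.5. We make the cumulative sum of the $g_t$ follow a slowly changing $B$-periodic function. A learner that holds its position for exactly $B$ rounds gains nothing from a fixed periodic function. It can profit only from predictable changes to that function.

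### D.1 From periodic functions to losses

**Lemma D.1.** *Let $P_0=0,P_1,\dots,P_I$ be random $B$-periodic 1-Lipschitz functions on $\mathbb Z$, adapted to a filtration $(\mathcal G_i)$, with $P_I$ constant. Suppose that for each $i$ there is a $\mathcal G_{i-1}$-measurable point $p_i\in\{0,\dots,B-1\}$, called the pin, with $P_i(p_i)=P_{i-1}(p_i)$.*

*Then, for $N\ge(2I+1)B$, there is a random sequence $g_1,\dots,g_N\in[-1,1]$ with $\sum_tg_t=P_I(0)$ such that every learner under the periodic clock satisfies*
$$\mathbb E\sum_tg_tu_t\le\frac1B\sum_{i=1}^I\sum_{\theta=0}^{B-1}\mathbb E\,\Big|\mathbb E\big[P_i(\theta)-P_{i-1}(\theta)\,\big|\,\mathcal G_{i-1}\big]\Big| .$$

*Proof.* Let $\tau_i=2iB+p_i$ for $i\in[I]$, and let $\tau_0=-\infty$ and $\tau_{I+1}=\infty$. Define $X_t=P_i(t)$ for $\tau_i\le t\le\tau_{i+1}$. The pins make this definition consistent. So $g_t=X_t-X_{t-1}$ lies in $[-1,1]$, and it vanishes outside $[N]$.

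A position $u$ chosen at tick $s+1$ earns $u\,(X_{s+B}-X_s)$. Consecutive $\tau_i$ are more than $B$ apart. The earning is therefore $u\,(P_i(s)-P_{i-1}(s))$ if $s\le\tau_i<s+B$ for some $i$, and zero otherwise.

Condition on the phase and on the learner's internal randomness. The event $s\le\tau_i<s+B$ belongs to $\mathcal G_{i-1}$. On this event, $u$ is determined by $\mathcal G_{i-1}$, because it depends only on $X_{\le s}$. We may thus replace $P_i(s)-P_{i-1}(s)$ by its conditional expectation. Finally, use $|u|\le1$ and average over the phase. ∎

### D.2 A recursive construction

We build functions on $\mathbb R$ and rescale them afterwards. Say that a function has *level $k$* if it satisfies three conditions:

- it is 1-Lipschitz;
- it is affine between consecutive multiples of $8^k$;
- it takes values in $8^k\mathbb Z$ at those multiples.

A function of level $k\ge1$ also has level $k-1$. Define the hat function $\triangle_{k,x}(y)=(8^k-|y-x|)_+$, whose integral is $64^k$.

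**Claim D.2 (Filling).** *Let $H\le H'$ have level $k$ on an interval with endpoints in $8^k\mathbb Z$, and suppose they agree at the endpoints. Then $H$ can be turned into $H'$ by adding $64^{-k}\int(H'-H)$ hats $\triangle_{k,x}$, one at a time, so that every intermediate function has level $k$.*

*Proof.* Among the grid points where $H<H'$, choose $x$ with the smallest value of $H$. Let $y$ be a neighboring grid point. If $H(y)<H'(y)$, then $H(y)\ge H(x)$ by the choice of $x$. Otherwise,
$$H(y)=H'(y)\ge H'(x)-8^k\ge H(x).$$
So $H+\triangle_{k,x}$ has level $k$ and is at most $H'$. Repeat until the two functions agree. ∎

The construction maintains a function $H$, a number $M$ and a collection of open *accounts*. An account consists of a shape function $\chi$, a limit $\ell$ and a balance $a\in[-\ell,\ell]$. It is *live* if $|a|<\ell$. The current function is
$$Q=H+\sum_{\text{open accounts}}a\chi+M .$$

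The procedure $\mathrm{Raise}(k,x)$ is called only when $H$ and $H+\triangle_{k,x}$ both have level $k$ on $[x-8^k,x+8^k]$. Its net effect on $H$ is to add $\triangle_{k,x}$.

**Base case, $k=0$.** Add $\triangle_{0,x}$ to $H$, and draw a fresh uniform sign $\xi$. For each live account, add $\xi/2$ to its balance and subtract $\xi/2$ from $M$. Together these changes form one *leaf step*.

**Recursive case, $k\ge1$.** Let $\ell=8^{k-1}$ and $x'=x-2\ell$. On $[x-8\ell,x+8\ell]$, define
$$H^-=H,\qquad H^+=H+\triangle_{k,x},\qquad\omega=H^-(x)+4\ell,\qquad H^\circ=\mathrm{median}(H^-,\omega,H^+).$$
Let $\chi$ interpolate linearly the values $0,1,1,1,0,-1,-1,-1,0$ at the points $x-4\ell,x-3\ell,\dots,x+4\ell$, and let it vanish elsewhere. To *fill* means to add the hats given by Claim D.2, each through a call of the form $\mathrm{Raise}(k-1,\cdot)$. The procedure is:

1. Fill from $H^-$ to $H^\circ-\triangle_{k-1,x'}$.
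2. Open an account with shape $\chi$, limit $\ell$ and balance $0$. Call $\mathrm{Raise}(k-1,x')$.
3. Replace the balance $a$ by a random element of $\{\pm\ell\}$ with mean $a$. This is one *closing step*. Then move $a\chi$ into $H$ and close the account, which leaves $Q$ unchanged.
4. Fill from $H^\circ\pm\ell\chi$ to $H^+$.

We check four properties of this procedure.

*The procedure is well defined.* No two of $H^-$, $\omega$ and $H^+$ cross inside a cell of length $\ell$. Hence $H^\circ$ has level $k-1$. The Lipschitz property gives
$$H^-(y)\le\omega-(4\ell-|y-x|),\qquad H^+(y)\ge\omega+(4\ell-|y-x|),$$
so $H^\circ=\omega$ on $[x-4\ell,x+4\ell]$. On that interval,
$$\triangle_{k-1,x'}(y)\le\ell|\chi(y)|\le4\ell-|y-x| .$$
Therefore $H^\circ-\triangle_{k-1,x'}$ and $H^\circ\pm\ell\chi$ all have level $k-1$ and lie between $H^-$ and $H^+$.

*Each call with $k\ge1$ makes exactly 64 subcalls.* This follows by comparing integrals, since $\int\chi=0$.

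*The function $Q$ is 2-Lipschitz.* The function $H$ is always 1-Lipschitz. While an account is open, all deeper calls take place inside $[x'-\ell,x'+\ell]$, where its shape equals one. So the open shapes have nonzero slope on essentially disjoint sets, and $\sum a\chi$ is 1-Lipschitz.

*Each step has a pin.* A leaf step at $x$ changes $Q$ by
$$\triangle_{0,x}+\frac\xi2\sum_{\text{live accounts}}(\chi-1).$$
This change vanishes at $x+1$, and its conditional mean is $\triangle_{0,x}$. The change in a closing step vanishes outside the support of its shape, and its conditional mean is zero.

### D.3 Proof of Lemma 4.5

We begin with two simple bounds, which hold for both clocks.

First, independent uniform signs give $\Omega(\sqrt N)$.

Second, let $g_t$ equal one uniform sign for $t\le\lceil B/2\rceil$, and let it be zero afterwards. The position $u_t$ can depend on this sign only if there is a tick in $\{2,\dots,t\}$. For $t\le\lceil B/2\rceil$, this has probability at most $1/2$. We obtain the lower bound $B/4$.

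These two bounds settle the Bernoulli clock. For the periodic clock, define
$$S=N/B,\qquad\Lambda=\lfloor\tfrac1{10}\log_2S\rfloor,\qquad c_1=(3/512)^3 .$$
If $S\ge B^2$, then $\sqrt N\ge BS^{1/4}$, so the first bound suffices. If $\Lambda<2/c_1$, then $S$ is bounded by a constant, so the second bound suffices. We assume from now on that neither case holds.

**The sequence.** Start with $H=0$ and $M=0$. A *cycle* consists of the call $\mathrm{Raise}(\Lambda,8^\Lambda)$, followed by one step that resets $H$ to zero. The reset is pinned at $0$.

Each cycle has $64^\Lambda$ leaf steps and at most $2\cdot64^\Lambda$ steps in total. Run $\varrho=\lfloor(c_1\Lambda/2)^2\rfloor\ge1$ cycles. The total number of steps $I$ satisfies
$$2I+1\le5\Lambda^264^\Lambda\le2^{10\Lambda}\le S .$$

Since $2\cdot8^\Lambda\le\sqrt S<B$, the integer $b=\lfloor B/(2\cdot8^\Lambda)\rfloor$ satisfies $B/4\le b\,8^\Lambda\le B/2$. Let $Q_i$ be the function after step $i$. Set
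$$P_i(\theta)=\tfrac b2\,Q_i(\theta/b)\qquad(0\le\theta\le B),$$
and extend periodically. This is possible because $Q_i$ equals $M$ outside $(0,2\cdot8^\Lambda)$. The functions $P_i$ satisfy the hypotheses of Lemma D.1, and $\sum_tg_t=bM/2$ for the final value of $M$.

**The learner's gain.** The conditional mean of a leaf step has absolute integral $1$. That of a closing step is zero, and that of a reset has absolute integral $64^\Lambda$. Lemma D.1 gives
$$\mathbb E\sum_tg_tu_t\le\frac{b^2}{2B}\cdot2\varrho\,64^\Lambda\le\frac{b\,8^\Lambda}2\,\varrho .\tag{5}$$

**The comparator's gain.** The number $M$ evolves as a martingale over the $n_0=\varrho\,64^\Lambda$ leaf steps. Its $i$-th increment is $\pm N_i/2$, where $N_i\le\Lambda$ is the number of live accounts.

For each $k\in[\Lambda]$, a cycle opens $64^{\Lambda-k}$ accounts with limit $\ell=8^{k-1}$. Each stays open for $\ell^2$ leaf steps. By Kolmogorov's inequality, it remains live throughout with probability at least $3/4$. Hence
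$$\sum_i\mathbb EN_i\ge\frac{3\Lambda n_0}{256},\qquad\text{and so}\qquad\mathbb EM^2=\frac14\sum_i\mathbb EN_i^2\ge\Big(\frac{3\Lambda}{512}\Big)^2n_0 .$$
The increments are bounded by $\Lambda/2$, so Hoeffding's lemma and Lemma A.3 give $\mathbb EM^4\le\Lambda^4n_0^2$. By Hölder's inequality,
$$\mathbb E|M|\ge\frac{(\mathbb EM^2)^{3/2}}{(\mathbb EM^4)^{1/2}}\ge c_1\Lambda\sqrt\varrho\;8^\Lambda\ge2\varrho\,8^\Lambda .\tag{6}$$

Combining (5) and (6),
$$\mathbb E\Big|\sum_tg_t\Big|-\mathbb E\sum_tg_tu_t\ \ge\ \frac{b\,8^\Lambda}2\,\varrho\ \ge\ \frac{B\varrho}8\ =\ \Omega\big(B\log^2(eS)\big).$$
Taking the better of this sequence and the sequence of independent signs proves the lemma. ∎
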